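# Euclidean Task Embeddings for MDPs with Linear Transition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta learning in Markov decision processes (MDPs) with linear transition models represents a task by a point of Euclidean space, its transition core. We ask how faithfully any Euclidean representation can reflect the differences in value between tasks. For stationary policies and episodes of geometric length with mean $H$, every matrix norm can be off by a factor $H^2$. We prove that, in fixed feature dimension, the optimal worst-case distortion of a nonlinear embedding is $\Theta(\sqrt{\log H})$. The upper bound improves on the $O(\log H)$ that follows from Bourgain's theorem. It rests on a general result: any $m$ points of a metric on $\mathbb R^n$ with convex balls embed into Hilbert space with distortion $O(n^3\sqrt{\log m})$. The lower bound finds the Heisenberg group inside a family of three-state MDPs. If tasks are compared on an arbitrary set of stage-dependent policies, the answer becomes $\Theta(\log H)$.

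## 1 Introduction

A meta learner profits from earlier tasks when they resemble the next one, so a theory of meta learning needs a notion of resemblance. Müller and Pacchiano (2022) identify an MDP that has a linear transition model with its core matrix, and compare cores in Frobenius norm. This Euclidean structure gives a task distribution a mean, which serves as the learner's bias, and a variance, which enters the transfer regret. Their paper ends by asking for meaningful embeddings of general MDPs.

The question already arises for linear transition models. Two nearby cores can give a policy very different values, and two distant cores can give every policy almost the same value. A better, nonlinear representation might repair this. We therefore ask:

*How well can a Euclidean embedding of transition cores represent the differences in value between tasks?*

Section 3 defines the value distance and shows that matrix norms lose a factor $H^2$. Section 4 constructs an embedding with distortion $O(\sqrt{\log H})$ for any number of states and actions, and shows that this order is optimal. In particular, there is in general no horizon-free Euclidean representation, even with three states. Section 5 treats stage-dependent policies and draws a consequence for the choice of bias.

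## 2 Related Work

Meta learning through a bias was developed for regression by Denevi et al. (2018) and for linear bandits by Cella et al. (2020). Müller and Pacchiano (2022) carry it over to the model of Yang and Wang (2020). All three measure task similarity by a norm on parameters.

The simulation lemma (Kearns and Singh, 2002) bounds differences in value by such a norm, in one direction. Visús et al. (2021) survey other task distances. Ours is a quantitative form of proper value equivalence (Grimm et al., 2021). Castro et al. (2023) study Euclidean embeddings of a distance between the states of one MDP. We know of no earlier work on the optimal distortion of a space of tasks.

Any $m$-point metric embeds into Hilbert space with distortion $O(\log m)$ (Bourgain, 1985). The order $\sqrt{\log m}$ is known for special classes, including planar metrics (Rao, 1999) and doubling metrics (Gupta et al., 2003). Our task spaces are not doubling uniformly in $H$.

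The upper bound borrows two ideas. Charging each distance scale to the local growth of balls comes from Krauthgamer et al. (2005) and Arora et al. (2008). Stably selecting a point of a convex hull comes from differential privacy, where trees are used in one dimension (Bun et al., 2015) and coordinates are then fixed one at a time (Beimel et al., 2019). The lower bounds reduce to theorems of Austin et al. (2013) and Linial et al. (1995).

## 3 Background

We write $c,C$ for positive absolute constants, $B(x,t)$ for a closed ball, and $\operatorname{clip}$ for truncation to $[0,1]$.

### 3.1 MDPs with linear transitions

The state and action sets are finite. Given features $\phi(s,a)\in\mathbb R^d$ and $\psi(s')\in\mathbb R^{d'}$, let $\mathcal M$ be the set of cores $M\in\mathbb R^{d\times d'}$ for which

$$P_M(s'\mid s,a)=\phi(s,a)^\top M\psi(s')$$

is a transition kernel. For the MDP results we set

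$$D=dd',\qquad n=\binom{d+d'}{d}\ge D+1 .$$

Except in Section 5.1, an episode ends after each step with probability $1/H$, where $H\ge2$. Equivalently, rewards are discounted by $\gamma=1-1/H$, and a deterministic stationary policy is optimal.

### 3.2 Value distance and distortion

**Definition 3.1 (Value distance).** A *probe* consists of a stationary, possibly randomized policy $\pi$, a reward $r$ with values in $[0,1]$, and a starting pair $(s,a)$. Its value in task $M$ is

$$f(M)=Q^{\pi,r}_M(s,a)=(1-\gamma)\,\mathbb E\sum_{j\ge0}\gamma^jr(s_j,a_j).$$

A *library* $\mathcal L$ is a nonempty set of probes. It defines the pseudometric

$$\rho(M,M')=\sup_{f\in\mathcal L}|f(M)-f(M')| .$$

Two libraries are canonical. Both use all deterministic stationary policies. The library $\mathcal L_{\rm shared}$ evaluates them on one shared reward from one initial state. The library $\mathcal L_{\rm all}$ evaluates them on all rewards from all starting pairs. We call a library *rich* if it contains all rewards and all starting pairs for at least one policy.

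The distance controls transfer. If $\mathcal L\supseteq\mathcal L_{\rm shared}$, an optimal deterministic stationary policy of $W$ has regret at most $2H\rho(M,W)$ per episode in $M$.

**Definition 3.2 (Task embedding).** A map $F$ into a Hilbert space has *distortion* $K\ge1$ and *tolerance* $\varepsilon$ on a set of tasks if all pairs in the set satisfy

$$\rho(M,M')/K-\varepsilon\le\|F(M)-F(M')\|\le\rho(M,M').$$

The tolerance is zero unless stated. The same definition applies to other normed spaces.

### 3.3 Distortion of matrix norms

Let $\delta(M,M')=\max_{s,a}\operatorname{TV}\big(P_M(\cdot\mid s,a),P_{M'}(\cdot\mid s,a)\big)$ be the distance of the simulation lemma.

**Lemma 3.3.** Every library satisfies $\rho\le H\delta$, and every rich library satisfies $\rho\ge\delta/(8H)$. There is a two-state model in which every norm on cores has distortion at least $H^2$, for both canonical libraries.

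The proof is in Appendix A.2. The simulation lemma thus uses an essentially optimal norm, and any real improvement must be nonlinear.

## 4 Optimal Task Embeddings

### 4.1 Upper bound

**Theorem 4.1 (Task embedding).** For all features and every library:

1. Any $G\ge2$ tasks embed with distortion $Cn^3\sqrt{\log G}$.
2. For $\varepsilon\in(0,1]$, all of $\mathcal M$ embeds with tolerance $\varepsilon$ and distortion $Cn^3\sqrt{D\log(H/\varepsilon)}$, using $O(D\log(H/\varepsilon))$ coordinates.
3. If the library is rich, all of $\mathcal M$ embeds with zero tolerance and distortion $Cn^4\sqrt{\log H}$.

The proof, in Appendix C, has two steps. We first expose a hidden convexity of the value distance, and then show that this convexity alone yields an embedding.

**Definition 4.2.** A pseudometric space $(X,\rho)$ is *convexly separated in* $\mathbb R^n$ if there is a map $\Lambda:X\to\mathbb R^n$ such that

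$$\operatorname{conv}\Lambda(B(x,t))\cap\operatorname{conv}\Lambda(B(y,t))=\emptyset\qquad\text{whenever }\rho(x,y)>2t .$$

Any metric with convex balls on a convex subset of $\mathbb R^n$ qualifies, with $\Lambda$ the identity.

**Lemma 4.3 (Minors of the core).** Let $\Lambda(M)\in\mathbb R^n$ list all square minors of $M$, including the empty minor $1$. For every library, this map makes $(\mathcal M,\rho)$ convexly separated.

**Theorem 4.4 (Convexly separated metrics).** Let $X$ be convexly separated in $\mathbb R^n$, for any $n\ge1$. Let $Y\subseteq X$ have at most $m$ points, where $m\ge2$. Then there is a $1$-Lipschitz map from $X$ into Hilbert space with distortion $Cn^3\sqrt{\log m}$ on $Y$.

We prove Theorem 4.4 in Appendix B.

### 4.2 Lower bound

**Theorem 4.5 (No horizon-free embedding).** For every sufficiently large $H$ there is a three-state model with $d=24$ and $d'=3$, together with a shared reward and at most $H^C$ tasks, with the following property. For every library with $\mathcal L_{\rm shared}\subseteq\mathcal L\subseteq\mathcal L_{\rm all}$, every embedding of these tasks with tolerance at most $1/H$ has distortion at least $c\sqrt{\log H}$. All features and cores have norm at most $C$.

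The proof is in Appendix D.1. We note three consequences of the construction.

1. **Both rates are sharp.** The orders $\sqrt{\log H}$ and $\sqrt{\log G}$ in Theorem 4.1 cannot be improved, however many coordinates are allowed.
2. **Function approximation is responsible.** The construction has polynomially many actions in $H$. With fixed state and action sets, $\mathcal L_{\rm all}$ reduces to finitely many probes, because rewards in $\{0,1\}$ suffice. Listing their values gives a horizon-free embedding.
3. **Results for doubling metrics do not suffice.** A variant has $H^c$ tasks whose pairwise distances all lie in $[1/6,1]$.

## 5 Fixed Episode Lengths and the Choice of Bias

### 5.1 Stage-dependent policies

Now let every episode have exactly $H$ steps. A probe may use a stage-dependent policy, and its value is the expected total reward divided by $H$.

**Theorem 5.1.** In this setting, for every library and $\varepsilon\in(0,1]$, the space $\mathcal M$ embeds with tolerance $\varepsilon$ and distortion $CD\log(H/\varepsilon)$.

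Conversely, for every sufficiently large $H$ there is a model with $d=7$ and $d'=4$, and a library of deterministic policies with a shared reward, for which tolerance at most $1/H$ forces distortion at least $c\log H$.

The upper bound follows directly from Bourgain's theorem, and it also holds for geometric episodes. The lower bound shows that policies with a clock can approximately realize every metric on about $H^{1/5}$ points. Both are proved in Appendix D.2.

### 5.2 Mean embedding vs mean core

We return to geometric episodes. For a task distribution $\mathcal T$, put $\operatorname{Var}^\rho_W=\mathbb E_{M\sim\mathcal T}\,\rho(M,W)^2$. If $\mathcal L\supseteq\mathcal L_{\rm shared}$, acting optimally for the bias $W$ has transfer regret at most $2H\sqrt{\operatorname{Var}^\rho_W}$ per episode.

**Corollary 5.2.** Let $\mathcal L=\mathcal L_{\rm all}$, and let $F$ be the embedding in part 3 of Theorem 4.1. Let $W_F\in\mathcal M$ minimize $\|F(W)-\mathbb EF(M)\|$. For every $\mathcal T$,

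$$\operatorname{Var}^\rho_{W_F}\le Cn^8\log H\cdot\min_{W\in\mathcal M}\operatorname{Var}^\rho_W .$$

For the mean core $\bar M$, the corresponding ratio can be $H/18$ or more with two states.

So averaging in the right coordinates loses a logarithmic factor, whereas averaging cores can lose a linear one. The proof is in Appendix C.4.

## 6 Discussion

In fixed feature dimension, representing tasks by vectors costs a factor $H^2$ with a matrix norm and $\sqrt{\log H}$ with the best embedding. For arbitrary libraries of stage-dependent policies it costs $\log H$.

Three limitations remain. First, $n$ is polynomial in $d$ for fixed $d'$, but exponential when both grow. We do not know whether $\operatorname{poly}(d,d')\sqrt{\log H}$ is attainable. Second, the construction uses a net of the task space, and we make no claim of computational efficiency. Third, enlarging a library can simplify its geometry. Our upper bounds cover the library of all randomized stationary policies and that of all stage-dependent policies, but our lower bounds do not settle these two particular libraries.

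## References

- Arora, Lee, Naor (2008). Euclidean distortion and the sparsest cut. *J. Amer. Math. Soc.*
- Austin, Naor, Tessera (2013). Sharp quantitative nonembeddability of the Heisenberg group into superreflexive Banach spaces. *Groups Geom. Dyn.*
- Beimel, Moran, Nissim, Stemmer (2019). Private center points and learning of halfspaces. *COLT.*
- Bourgain (1985). On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*
- Bun, Nissim, Stemmer, Vadhan (2015). Differentially private release and learning of threshold functions. *FOCS.*
- Castro, Kastner, Panangaden, Rowland (2023). A kernel perspective on behavioural metrics for Markov decision processes. arXiv:2310.19804.
- Cella, Lazaric, Pontil (2020). Meta-learning with stochastic linear bandits. *ICML.*
- Denevi, Ciliberto, Stamos, Pontil (2018). Learning to learn around a common mean. *NeurIPS.*
- Grimm, Barreto, Farquhar, Silver, Singh (2021). Proper value equivalence. *NeurIPS.*
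- Gupta, Krauthgamer, Lee (2003). Bounded geometries, fractals, and low-distortion embeddings. *FOCS.*
- Kearns, Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning.*
- Krauthgamer, Lee, Mendel, Naor (2005). Measured descent: a new embedding method for finite metrics. *Geom. Funct. Anal.*
- Linial, London, Rabinovich (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica.*
- McSherry, Talwar (2007). Mechanism design via differential privacy. *FOCS.*
- Müller, Pacchiano (2022). Meta learning MDPs with linear transition models. *AISTATS.*
- Rao (1999). Small distortion and volume preserving embeddings for planar and Euclidean metrics. *SoCG.*
- Visús, García, Fernández (2021). A taxonomy of similarity metrics for Markov decision processes. arXiv:2103.04706.
- Yang, Wang (2020). Reinforcement learning in feature space: matrix bandit, kernels, and regret bound. *ICML.*

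---

# Supplementary Material

Appendix A collects auxiliary results. Appendix B proves Theorem 4.4, and Appendix C applies it to transition cores. Appendix D contains the lower bounds.

## A Useful lemmas

### A.1 Known results

**(F1) Bourgain (1985).** For any pseudometric space $X$ and any subset $Y$ of $m\ge2$ points, there is a $1$-Lipschitz map from $X$ into Hilbert space with distortion $C\log m$ on $Y$. Its coordinates are multiples of distances to subsets of $Y$, so it is defined on all of $X$.

**(F2) Johnson–Lindenstrauss and Kirszbraun.** For any $m\ge2$ points of a Hilbert space, there is a $1$-Lipschitz map of the whole space into $\mathbb R^{O(\log m)}$ that shrinks their mutual distances by at most a factor $2$.

**(F3) Packing.** In a seminormed space of dimension at most $D$, a ball of radius $t$ contains at most $(1+2t/\eta)^D$ points with mutual distances exceeding $\eta$.

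**(F4) Austin et al. (2013).** The word-metric ball of radius $R\ge4$ in the discrete Heisenberg group has Euclidean distortion at least $c\sqrt{\log R}$.

We use (F4) together with standard facts about this group. The ball has $\Theta(R^4)$ points. The word metric is equivalent, up to absolute constants, to the restriction of the Korányi metric $d_K$ on $\mathbb R^3$, given by

$$d_K(x,y)^4=\big((x_1-y_1)^2+(x_2-y_2)^2\big)^2+16\Big(x_3-y_3+\tfrac12(x_1y_2-x_2y_1)\Big)^2. \tag{1}$$

The dilation $x\mapsto(\lambda x_1,\lambda x_2,\lambda^2x_3)$ multiplies $d_K$ by $\lambda$.

**(F5) Linial et al. (1995).** For every large $m$ there is an $m$-vertex graph of diameter $O(\log m)$ whose path metric has Euclidean distortion at least $c\log m$.

### A.2 Proof of Lemma 3.3

Fix $\pi$ and $r$. Let $T_M$ be the transition operator on state-action pairs, and let $R_M=(I-\gamma T_M)^{-1}$. Then $\|R_M\|_{\infty\to\infty}\le H$ and

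$$Q_M-Q_{M'}=\gamma R_M(T_M-T_{M'})Q_{M'},\qquad \|(T_M-T_{M'})v\|_\infty\le\delta(M,M')(\max v-\min v). \tag{2}$$

Since $Q_{M'}$ takes values in $[0,1]$, we get $\|Q_M-Q_{M'}\|_\infty\le H\delta(M,M')$. Hence $\rho\le H\delta$.

Now let the library contain all rewards and starting pairs for $\pi$. Let $P'_\pi$ be the state kernel of $\pi$ in $M'$. For a function $g$ from states to $[0,1]$, use the reward $r=\frac12(1+g-\gamma P'_\pi g)$, which takes values in $[0,1]$. Its normalized state value in $M'$ is $\frac12+\frac{g}{2H}$. Multiplying (2) by $I-\gamma T_M$ gives

$$\frac{\gamma}{2H}\|(P_M-P_{M'})g\|_\infty\le2\rho(M,M').$$

Maximizing over $g$ and using $\gamma\ge\frac12$ yields $\rho\ge\delta/(8H)$.

For the last claim, take one action, two states and one-hot features. The initial state has reward $0$. With probability $p$ it moves to an absorbing state with reward $1$. For both canonical libraries,

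$$\rho(p,p')=|v(p)-v(p')|,\qquad v(p)=\frac{\gamma p}{1-\gamma+\gamma p}. \tag{3}$$

On this segment of cores every norm distance is proportional to $|p-p'|$, whereas $v'(0)/v'(1)=H^2$. ∎

### A.3 Soft selection

The next lemma is a Hilbert space analogue of the exponential mechanism of McSherry and Talwar (2007).

**Lemma A.1.** Let $w_i:X\to[0,1]$, $i\in I$, be $L$-Lipschitz, with at most $k\ge1$ of them nonzero at each point. Then there is $u:X\to\ell_2(I)$ such that:

- $\|u(x)\|\le1$, with equality if some $w_i(x)=1$;
- $u_i(x)=0$ whenever $w_i(x)=0$;
- $\operatorname{Lip}(u)\le2L\log_2(4k)$.

*Proof.* Let $p=\log_2(4k)$ and $u=w^p/\max(1,\|w^p\|_2)$, with powers taken coordinatewise. The first two properties are immediate.

A vector $w$ on the segment from $w(x)$ to $w(y)$ has at most $2k$ nonzero coordinates. By Hölder's inequality,

$$\|w^{p-1}\|_2\le(2k)^{1/(2p)}\|w^p\|_2^{1-1/p}\le2\max(1,\|w^p\|_2).$$

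The map $v\mapsto v/\max(1,\|v\|_2)$ has local Lipschitz constant at most $1/\max(1,\|v\|_2)$. So as $w$ traverses the segment in unit time, its image has speed at most $2p\|w(x)-w(y)\|_\infty\le2pL\rho(x,y)$. ∎

We also use a composition rule. If $u$ and all the maps $U^i$ take values in unit balls, then

$$\operatorname{Lip}\Big(\bigoplus_iu_iU^i\Big)\le\operatorname{Lip}(u)+\max_i\operatorname{Lip}(U^i). \tag{4}$$

Indeed, the difference at $x$ and $y$ equals $\bigoplus_i u_i(x)(U^i(x)-U^i(y))+\bigoplus_i(u_i(x)-u_i(y))U^i(y)$.

## B Embedding convexly separated metrics

The plan is to attach to each $x$ a unit vector whose coordinates are indexed by points of $\operatorname{conv}\Lambda(B(x,t))$. Distant points then receive orthogonal vectors. We build these vectors at one scale and then combine the scales.

### B.1 Selecting a point of a convex hull

Write $\ell_2(\mathbb R^j)$ for the Hilbert space with an orthonormal basis indexed by the points of $\mathbb R^j$. Put $\ell(m)=\log_2\log_2(4m)\ge1$.

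**Lemma B.1.** Let $(z_i)$ be a nonempty list of at most $m$ points of $\mathbb R^j$, with $1$-Lipschitz scores $q_i:X\to\mathbb R$. Let $t\in\mathbb R$ and $\Delta>0$. There is $U:X\to\ell_2(\mathbb R^j)$ such that:

1. $\|U(x)\|\le1$, with equality if $\min_iq_i(x)\le t$;
2. $U(x)$ is supported on $\operatorname{conv}\{z_i:q_i(x)\le t+(2j+1)\Delta\}$;
3. $\operatorname{Lip}(U)\le C_0(j+1)(j+\ell(m))/\Delta$, for an absolute constant $C_0$.

*Proof.* Let $q=\min_iq_i$. We use induction on $j$. For $j=0$, take $U=\operatorname{clip}(1-(q-t)/\Delta)$.

Let $j\ge1$, and let $a_1<\dots<a_k$ be the distinct first coordinates of the points. Say that $i$ has rank $v$ if $z_i$ has first coordinate $a_v$. Arrange the ranks in a balanced binary search tree with at most $\log_2(2m)$ levels. Let $J_v$ be the set of ranks in the subtree rooted at $v$.

Let $I_v$ be the nonempty set of pairs $(i,i')$ with $\operatorname{rank}(i)\le v\le\operatorname{rank}(i')$, where $i=i'$ is allowed. Give such a pair the score $\max(q_i,q_{i'})$. Assign it a point of the segment $[z_i,z_{i'}]$ with first coordinate $a_v$. Define

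$$\operatorname{in}_v=\min_{(i,i')\in I_v}\max(q_i,q_{i'}),\qquad \operatorname{out}_v=\min\{q_i:\operatorname{rank}(i)\notin J_v\},$$

$$w_v=\min\left\{\operatorname{clip}\Big(\frac{\operatorname{out}_v-q}{\Delta}\Big),\ \operatorname{clip}\Big(2-\frac{\operatorname{in}_v-t}{\Delta}\Big)\right\}.$$

At the root, $\operatorname{out}_v=\infty$ and the first term is $1$. Each $w_v$ is $2/\Delta$-Lipschitz.

*Few weights are nonzero.* If $w_v(x)>0$, then $J_v$ contains the rank of every index of minimal score at $x$. All such $v$ lie on one path from the root, so there are at most $\log_2(2m)$ of them.

*Some weight equals one if $q(x)\le t$.* Consider the ranks of all $i$ with $q_i(x)\le t+\Delta$. Let $v$ be the lowest node whose subtree contains all of them. Then $\operatorname{out}_v(x)>t+\Delta\ge q(x)+\Delta$. Since $v$ is lowest, these ranks are neither all smaller than $v$ nor all larger than $v$. Thus $\operatorname{in}_v(x)\le t+\Delta$, and $w_v(x)=1$.

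Lemma A.1 turns these weights into a map $u$ with $\operatorname{Lip}(u)\le C_0\ell(m)/\Delta$, provided $C_0$ is large enough.

For each $v$, the at most $m^2$ points assigned to $I_v$ lie in the hyperplane with first coordinate $a_v$. Apply the induction hypothesis there with threshold $t+2\Delta$, obtaining $U^v$. Set $U=\sum_vu_vU^v$. The summands are orthogonal because the hyperplanes are disjoint.

If $u_v(x)\ne0$, then $\operatorname{in}_v(x)<t+2\Delta$, so $\|U^v(x)\|=1$. Hence $\|U(x)\|=\|u(x)\|$, which gives property 1.

The support of $U^v(x)$ lies in the convex hull of segments whose endpoints have scores at most $t+2\Delta+(2j-1)\Delta$. This gives property 2.

Finally, $\ell(m^2)\le\ell(m)+1$. By (4), $\Delta\operatorname{Lip}(U)\le C_0\ell(m)+C_0j(j+\ell(m))$, which gives property 3. ∎

### B.2 Proof of Theorem 4.4

Let $\nu(x,t)=|Y\cap B(x,t)|$. For $\tau\in\{2^i:i\in\mathbb Z\}$ and $g\in\{1,2,4,\dots\}$, define

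$$Z_{g,\tau}=\big\{x\in Y:\ \nu(x,32g\tau)\ge2^g\nu(x,\tau),\quad \nu(x,64g\tau)<4^g\nu(x,\tau)\big\}.$$

The second condition says that the first one fails at $2g$.

**Step 1: one component.** Fix a nonempty $Z=Z_{g,\tau}$. Let $\mathcal N\subseteq Z$ be a maximal set with mutual distances exceeding $2\tau$.

Every subset of $\mathcal N$ of diameter at most $12g\tau$ has fewer than $4^g$ points. To see this, choose its member $x$ with the smallest $\nu(x,\tau)$. The $\tau$-balls around its members are disjoint and lie in $B(x,64g\tau)$, so the second condition defining $Z$ gives the claim.

For $b\in\mathcal N$, put

$$w_b(x)=\operatorname{clip}\Big(2-\frac{\rho(x,b)}{2g\tau}\Big),\qquad Y_b=\mathcal N\cap B(b,6g\tau).$$

By the claim, $|Y_b|<4^g$, and fewer than $4^g$ weights are nonzero at any point. Lemma A.1 gives $u$ with $\operatorname{Lip}(u)\le C/\tau$.

Apply Lemma B.1 to the points $\Lambda(y)$, $y\in Y_b$, with scores $\rho(\cdot,y)$, threshold $t=2\tau$ and $\Delta=2\tau/(2n+1)$. The resulting map $U^b$ has Lipschitz constant at most $Cn^3\log(2g)/\tau$. Moreover, $U^b(x)$ is supported on $\operatorname{conv}\Lambda(B(x,4\tau))$. Define

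$$F_{g,\tau}(x)=\tau\,\operatorname{clip}\Big(1-\frac{2\rho(x,Z)}{\tau}\Big)\bigoplus_{b\in\mathcal N}u_b(x)U^b(x).$$

By (4),

$$\operatorname{Lip}(F_{g,\tau})\le Cn^3\log(2g). \tag{5}$$

If $x\in Z$, some $y\in\mathcal N$ lies within $2\tau$ of $x$. Then $w_y(x)=1$, and $y\in Y_b$ for every $b$ with $w_b(x)>0$. Therefore $\|F_{g,\tau}(x)\|=\tau$.

If $\rho(x,x')>8\tau$, convex separation makes the supports of $U^b(x)$ and $U^b(x')$ disjoint for every $b$. Consequently,

$$x\in Z_{g,\tau},\quad\rho(x,x')>8\tau\quad\Longrightarrow\quad\|F_{g,\tau}(x)-F_{g,\tau}(x')\|\ge\tau. \tag{6}$$

Let $F=\bigoplus_{g,\tau}F_{g,\tau}$, omitting the empty sets $Z_{g,\tau}$.

**Step 2: every pair in $Y$ is separated.** Let $x,x'\in Y$ have positive distance. Choose $\tau$ with $8\tau<\rho(x,x')\le16\tau$, and assume by symmetry that $\nu(x,\tau)\le\nu(x',\tau)$.

The two $\tau$-balls are disjoint and lie in $B(x,32\tau)$. So $x$ satisfies the first condition of $Z_{g,\tau}$ at $g=1$. That condition fails once $2^g>m$. Hence $x\in Z_{g,\tau}$ for some $g$, and (6) gives $\|F(x)-F(x')\|\ge\rho(x,x')/16$.

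**Step 3: few components are active.** Fix $x\in X$ and $g$. Let $v(t)=\log_2\max(1,\nu(x,t))$, a nondecreasing function with values in $[0,\log_2m]$.

If $F_{g,\tau}(x)\neq0$, some $z\in Z_{g,\tau}$ lies within $\tau/2$ of $x$. Then

$$1\le\nu(x,\tau/2)\le\nu(z,\tau),\qquad \nu(x,64g\tau)\ge\nu(z,32g\tau)\ge2^g\nu(z,\tau).$$

Thus $v(64g\tau)-v(\tau/2)\ge g$. Summed over all dyadic $\tau$, these differences total at most $\log_2(128g)\log_2m$. So $F_{g,\tau}(x)\ne0$ for at most $\log_2(128g)\log_2(m)/g$ values of $\tau$.

For $x,x'\in X$, only components that are nonzero at one of the two points contribute. By (5),

$$\|F(x)-F(x')\|^2\le Cn^6\rho(x,x')^2\log m\sum_{g=1,2,4,\dots}\frac{\log^3(2g)}{g}.$$

The series converges. Dividing $F$ by $Cn^3\sqrt{\log m}$ completes the proof. ∎

## C Embedding transition cores

### C.1 Proof of Lemma 4.3

Fix a probe $(\pi,r,s,a)$ and write $\phi_0=\phi(s,a)$. Put

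$$E=\sum_{s',a'}\pi(a'\mid s')\psi(s')\phi(s',a')^\top,\qquad b=\sum_{s',a'}\pi(a'\mid s')r(s',a')\psi(s').$$

The expected reward after $j\ge1$ transitions is $\phi_0^\top(ME)^{j-1}Mb$. The matrix $ME$ has the same nonzero eigenvalues as the state kernel $P_\pi$. Hence

$$f(M)=(1-\gamma)\big[r(s,a)+\gamma\phi_0^\top(I-\gamma ME)^{-1}Mb\big].$$

By the matrix determinant lemma,

$$f(M)=(1-\gamma)\left[r(s,a)-1+\frac{\det\big(I-\gamma M(E-b\phi_0^\top)\big)}{\det(I-\gamma ME)}\right].$$

The denominator equals $\det(I-\gamma P_\pi)$. It is positive, since it equals $1$ at $\gamma=0$ and never vanishes for $\gamma\in[0,1)$.

For any $d'\times d$ matrix $N$, expansion in principal minors and the Cauchy–Binet formula give

$$\det(I+MN)=\sum_{|J|=|J'|}\det M_{J,J'}\,\det N_{J',J}.$$

This is linear in $\Lambda(M)$, which has $\sum_k\binom dk\binom{d'}k=n$ entries. Therefore

$$f(M)=\frac{\langle\alpha,\Lambda(M)\rangle}{\langle\beta,\Lambda(M)\rangle}$$

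for vectors $\alpha,\beta$ that depend only on the probe, with a positive denominator on $\mathcal M$.

If $z\in\operatorname{conv}\Lambda(B(M,t))$, then $\langle\alpha,z\rangle/\langle\beta,z\rangle$ is a weighted average of values of $f$ on $B(M,t)$. For $f\in\mathcal L$ it is therefore within $t$ of $f(M)$. If also $z\in\operatorname{conv}\Lambda(B(M',t))$, then $|f(M)-f(M')|\le2t$ for all $f\in\mathcal L$. ∎

### C.2 Proof of Theorem 4.1, parts 1 and 2

Part 1 follows from Lemma 4.3 and Theorem 4.4.

The distance $\delta$ comes from a seminorm, and $\mathcal M$ has $\delta$-diameter at most $1$. By (F3) and $\rho\le H\delta$, there is an $\varepsilon/4$-net $Y$ for $\rho$ with at most $(12H/\varepsilon)^D$ points.

Theorem 4.4 and (F2) give a $1$-Lipschitz map $F$ on $\mathcal M$ with the stated number of coordinates and the stated distortion $K$ on $Y$. Moving two arbitrary tasks to their nearest net points gives

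$$\|F(M)-F(M')\|\ge\frac{\rho(M,M')-\varepsilon/2}{K}-\frac\varepsilon2\ge\frac{\rho(M,M')}K-\varepsilon .\qquad∎$$

### C.3 Proof of Theorem 4.1, part 3

It remains to handle distances below $t=1/(4000DH^4)$. We may replace the library by its closure, which is compact and defines the same $\rho$.

**Linearization.** For $W\in\mathcal M$ and a probe $f$, define the linear functional

$$L_{f,W}(M-M')=\gamma\big[R_W(T_M-T_{M'})Q_W\big](s,a).$$

Let $M,M'\in B(W,3t)$. By Lemma 3.3, both lie within $\delta$-distance $24Ht$ of $W$. The resolvent identity and (2) give

$$\|R_M-R_W\|_{\infty\to\infty}\le48H^3t,\qquad\|Q_{M'}-Q_W\|_\infty\le24H^2t .$$

Substituting these bounds in (2) and using $\delta\le8H\rho$, we obtain

$$|f(M)-f(M')-L_{f,W}(M-M')|\le96H^3t\,\delta(M,M')\le\frac{\rho(M,M')}{4D}. \tag{7}$$

So on $B(W,3t)$, the distance given by the seminorm $\sup_f|L_{f,W}|$ lies between $\frac34\rho$ and $\frac54\rho$.

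**Local charts.** Choose at most $D$ probes $f_i$ whose functionals form a basis of maximal volume for the span of all the $L_{f,W}$. By Cramer's rule, each $L_{f,W}$ is a combination of these with coefficients in $[-1,1]$. Then (7) gives $\sum_i|f_i(M)-f_i(M')|\ge\rho(M,M')/2$ on $B(W,3t)$.

The map $\Gamma_W(M)=D^{-1/2}(f_i(M)-f_i(W))_i$ is therefore $1$-Lipschitz, vanishes at $W$, and has distortion $2D$ on $B(W,3t)$.

**Patching.** Let $W$ range over a maximal set with mutual distances exceeding $t$, and put $w_W=\operatorname{clip}(2-\rho(\cdot,W)/t)$. At each $M$ some weight equals $1$. At most $8^D$ weights are nonzero there, by (F3) applied to the seminorm at $M$. Lemma A.1 gives a map $u$ with $\|u\|=1$ and $\operatorname{Lip}(u)\le CD/t$. Set

$$F_0(M)=\bigoplus_Wu_W(M)\,\big(t,\Gamma_W(M)\big).$$

Suppose $\rho=\rho(M,M')\le t$, and let primes denote evaluation at $M'$. Every $W$ that is active at either point lies within $3t$ of both. We have

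$$F_0-F_0'=\bigoplus_Wu_W\,(0,\Gamma_W-\Gamma_W')+\bigoplus_W(u_W-u_W')\,(t,\Gamma_W').$$

The first term has norm between $\rho/(2D)$ and $\rho$. The second has norm at most $4t\|u-u'\|$. Reading off the first coordinates also shows that $t\|u-u'\|\le\|F_0-F_0'\|$. Hence

$$\frac{\rho}{10D}\le\|F_0-F_0'\|\le CD\rho .$$

The upper bound also holds for $\rho>t$, because $\|F_0\|\le3t$ everywhere.

**Conclusion.** Take $F_1$ from part 2 with $\varepsilon=(nH)^{-C_1}$, where $C_1$ is a large absolute constant. Since $D\le n$, its distortion $K_1$ is at most $Cn^4\sqrt{\log H}$, and $\varepsilon\le t/(2K_1)$. So $F_1$ shrinks distances of at least $t$ by at most a factor $2K_1$. The map $2^{-1/2}\big(F_0/(CD),F_1\big)$ has the claimed distortion. ∎

### C.4 Proof of Corollary 5.2

The minimizers exist because the set of kernels is compact. Let $\bar F=\mathbb EF(M)$. The identity

$$\mathbb E\|F(M)-F(W)\|^2=\mathbb E\|F(M)-\bar F\|^2+\|\bar F-F(W)\|^2$$

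shows that $W_F$ minimizes the left side. If $F$ has distortion $K$, then for every $W$,

$$\operatorname{Var}^\rho_{W_F}\le K^2\,\mathbb E\|F(M)-F(W_F)\|^2\le K^2\,\mathbb E\|F(M)-F(W)\|^2\le K^2\operatorname{Var}^\rho_W .$$

For the mean core, use model (3) with $p=1$ with probability $1/H$, and $p=0$ otherwise. The bias $p=0$ has $\operatorname{Var}^\rho\le1/H$. The mean core has $p=1/H$, and $v(1/H)=\gamma/(1+\gamma)\ge1/3$. Thus $\operatorname{Var}^\rho_{\bar M}\ge1/18$. ∎

## D Proofs of the lower bounds

Tolerance is handled in the same way in both proofs. Suppose all nonzero distances are at least $\mu$, and a map has distortion $K$ with tolerance at most $1/H$. Then either $K\ge\mu H/2$, or the map has distortion $2K$ with zero tolerance. In both constructions $\mu\ge cH^{-1/5}$, so it suffices to treat zero tolerance.

### D.1 Proof of Theorem 4.5

Let $\beta=2(1-\gamma)/\gamma=2/(H-1)$ and $\eta=\beta^{1/5}$. Dilate a word-metric ball of radius $R\asymp1/\eta$ centred at the identity. This gives a set $X\subset\mathbb R^3$ that contains $0$ and has all its nonzero $d_K$-distances in $[\eta,1]$. By (F4), its Euclidean distortion is at least $c\sqrt{\log H}$.

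**The tasks.** The states are $0,+,-$. The initial state is $0$, the other two are absorbing, and the shared reward is $\mathbf 1\{s=+\}$. An action is a pair $(y,t)$, where $y\in X$ and $t$ is a nonzero distance occurring in $X$. In task $x\in X$,

$$P_x(+\mid0,(y,t))=\frac{t^5}2,\qquad P_x(-\mid0,(y,t))=\frac{d_K(x,y)^4+t^4-t^5}2 .$$

The remaining probability stays at $0$. These are valid probabilities, since $t\le1$ and $d_K(x,y)\le1$.

By (1), the function $x\mapsto d_K(x,y)^4$ is a combination of 19 monomials. They are the fifteen $x_1^ix_2^j$ with $i+j\le4$, together with $x_3$, $x_1x_3$, $x_2x_3$ and $x_3^2$. Let $u_y\in\mathbb R^{19}$ be its coefficient vector. Take $\psi$ one-hot and

$$\phi(0,(y,t))=(u_y,t^4,t^5,1,0,0),\qquad\phi(+,\cdot)=e_{23},\qquad\phi(-,\cdot)=e_{24}.$$

Each transition probability is linear in $\phi$, with coefficients that depend only on $x$ and the next state. This defines a core $M_x\in\mathbb R^{24\times3}$. All entries are bounded by an absolute constant.

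**Upper bound on $\rho$.** Take a deterministic stationary policy that plays $(y,t)$ at state $0$. Let its rewards in the three states be $r_0,r_+,r_-\in[0,1]$. The normalized values of the absorbing states are $r_+$ and $r_-$. Solving the Bellman equation at $0$ gives

$$V_x(0)=r_-+\frac{\beta(r_0-r_-)+t^5(r_+-r_-)}{\beta+t^4+z^4},\qquad z=d_K(x,y). \tag{8}$$

Since $\beta\le t^5$, the derivative in $z$ has absolute value at most

$$\frac{8t^5z^3}{(t^4+z^4)^2}\le8 .$$

By the triangle inequality, $V_x(0)$ is $8$-Lipschitz in $x$ for $d_K$.

An arbitrary first action adds one transition. Its law changes between tasks $x$ and $x'$ by at most $2d_K(x,x')$ in total variation. Thus $\rho(M_x,M_{x'})\le10\,d_K(x,x')$ for $\mathcal L_{\rm all}$.

**Lower bound on $\rho$.** Given $x\ne x'$, use the shared reward and the action $(x,t)$ with $t=d_K(x,x')$. By (8) and $\beta\le t^4$,

$$V_x(0)-V_{x'}(0)=\frac{t^9}{(\beta+t^4)(\beta+2t^4)}\ge\frac t6 .$$

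Hence $d_K/6\le\rho\le10\,d_K$ for every library in the theorem. The distortion is therefore at least $c\sqrt{\log H}$. ∎

For the variant in Section 4.2, replace $t^5$ by $t^4$ in both transition probabilities. The last difference is then at least $1/6$ for every pair.

### D.2 Proof of Theorem 5.1

**Upper bound.** Coupling two trajectories gives $\rho\le H\delta$. Repeat the net argument of Appendix C.2 with (F1) in place of Theorem 4.4.

**Lower bound.** Let $m=\lfloor H^{1/5}\rfloor$, and let $\Delta$ be any metric of diameter $1$ on $\{1,\dots,m\}$. The states are $0,1,+,-$. The initial state is $0$, the last two are absorbing, and the reward is $\mathbf 1\{s=+\}$. In task $x\in\{1,\dots,m\}$ there are two kinds of action.

- For $y\in\{1,\dots,m\}$, the action $\mathrm{test}_y$ moves from $0$ to $1$ with probability $(x-y)^2/m^2$, and otherwise stays at $0$. It leaves state $1$ unchanged.
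- For each value $q$ of $\Delta$, the action $\mathrm{pay}_q$ moves from $0$ to $+$ with probability $q$, and otherwise to $-$. It moves from $1$ to $0$.

Take $\psi$ one-hot and $\phi(0,\mathrm{test}_y)=(1,y/m,y^2/m^2,0,0,0,0)$. Every other state-action pair has a transition law that does not depend on the task. Its feature consists of three zeros followed by that law. This is a linear transition model with $d=7$ and $d'=4$.

The library has one policy $\pi_z$ for each $z\in\{1,\dots,m\}$. For $y=1,\dots,m$ in turn, it plays $\mathrm{test}_y$ for $m^3$ steps and then plays $\mathrm{pay}_{\Delta(z,y)}$.

In task $x$, a block with $y\ne x$ ends in absorption with probability at most $e^{-m}$, and otherwise returns to $0$. The block with $y=x$, if reached, ends in absorption surely, and at $+$ with probability $\Delta(z,x)$. All blocks together take at most $2m^4$ steps. So the normalized value $f_z$ of $\pi_z$ satisfies

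$$|f_z(M_x)-\Delta(z,x)|\le me^{-m}+\frac{2m^4}H\le\frac3m .$$

Since $\max_z|\Delta(z,x)-\Delta(z,x')|=\Delta(x,x')$, we obtain $|\rho-\Delta|\le6/m$.

Finally, let $\Delta$ be the path metric from (F5), scaled to diameter $1$. Its nonzero distances are at least $c/\log m$, so $\Delta/2\le\rho\le2\Delta$ for large $m$. The distortion is at least $c\log m$, which is of order $\log H$. ∎
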